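\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\prob}{\mathbb P}

\begin{document}

\title[Gessel's determinant and a Stirling series]{Uniform asymptotics and zeros of Gessel's determinant, and a Stirling series for longest increasing subsequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The distribution of the length of longest increasing subsequences in random permutations of $n$ integers is generated by Gessel's Toeplitz determinant $D_l(z)$. Bornemann found its asymptotics for fixed $l$ in closed subsectors of the right half-plane and deduced a Stirling-type formula for the distribution. We prove a refined asymptotic formula that is uniform in $l$. It holds for $w=2z/l$ in the closure of an explicit domain $\Omega$, except within distance $O(l^{-2/3})$ of the corner $w=1$. This domain is maximal: we determine the limit distribution of the zeros of $D_l(lw/2)$ in the whole plane, and find that they fill a two-dimensional region adjacent to all of $\partial\Omega$. As an application we complete the Stirling-type formula to a series with factorial remainder bounds, valid for all large $n$ and all $l$. Suitably truncated, it has a relative error $O(e^{-cn^{1/3}})$ uniformly in $l$, and $O(e^{-cn})$ if $l/\sqrt n$ stays away from $2$.
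\end{abstract}

\keywords{Random permutations, Toeplitz determinants, Painlev\'e equations, zeros of entire functions, Stirling series}
\subjclass[2020]{05A16, 60B20, 30D15, 34M55}
\maketitle

\section{Introduction}

Let $L_n$ be the length of a longest increasing subsequence of a uniformly random permutation of $\{1,\dots,n\}$; see \cite{Romik} for the history of the subject. Much of what is known about its distribution, including the Tracy--Widom limit law of Baik, Deift and Johansson \cite{BDJ}, rests on Gessel's formula \cite{Gessel}
\[
f_l(z^2)=D_l(z):=\det_{j,k=1}^l I_{j-k}(2z),\qquad f_l(r):=\sum_{n\ge0}\prob(L_n\le l)\frac{r^n}{n!}.
\]
The even entire function $D_l$ is also the partition function of the Gross--Witten--Wadia model \cite{GW}.

\subsection*{Asymptotics for fixed length}
The main theorem of Bornemann \cite[Thm.~2.2]{B1} states that, for fixed $l$ and $\delta>0$, as $z\to\infty$ with $|\arg z|\le\frac\pi2-\delta$,
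\begin{equation}\label{eq:B}
D_l(z)=M_l(z)\bigl(1+O(z^{-1})\bigr),\qquad M_l(z):=\frac{0!\,1!\cdots(l-1)!\;e^{2lz}}{(2\pi)^{l/2}(2z)^{l^2/2}}.
\end{equation}
It implies that $f_l$ is admissible in the sense of Hayman \cite{Hayman}. Put $\theta=r\,d/dr$, $a_l=\theta\log f_l$, $b_l=\theta a_l$, and let $r_{l,n}>0$ solve $a_l(r)=n$. Then, for fixed $l$ and $n\to\infty$,
\begin{equation}\label{eq:S}
\prob(L_n\le l)\sim S_{n,l}:=\frac{n!\,f_l(r_{l,n})}{r_{l,n}^n\sqrt{2\pi b_l(r_{l,n})}}.
\end{equation}
Numerical data led Bornemann to conjecture an additive error $O(n^{-2/3})$, uniformly in $l$. In \cite{B2} he proved this near the mode of the distribution, subject to a hypothesis on the complex zeros of $f_l$.

\subsection*{Uniformity in the length}
With principal branches on $\C\setminus(-\infty,1]$, put
\begin{equation}\label{eq:xi}
w=\frac{2z}{l},\qquad \xi(w)=\sqrt w\sqrt{w-1}-\log\bigl(\sqrt w+\sqrt{w-1}\bigr),\qquad \zeta=2l\,\xi(w),
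\end{equation}
and let $\Omega=\{w:\Re\xi(w)>0\}$. This domain has a corner at $w=1$. Far out, its boundary is $\Re w=\frac12\log|4w|+\frac12+o(1)$, so it contains the far part of each sector in \eqref{eq:B}. Our main result, Thm.~\ref{thm:main}, gives
\begin{equation}\label{eq:intro}
D_l(z)=M_l(z)\Bigl(1-\frac l{2z}\Bigr)^{-1/8}\Bigl(1+O\Bigl(\frac1{|w||\zeta|^2}+\frac{e^{-\Re\zeta}}{|w\zeta|^{1/2}}\Bigr)\Bigr)
\end{equation}
for all $l\ge1$ and $w\in\overline\Omega$ with $|\zeta|\ge K$. Both $K$ and the implied constant are absolute, and the condition on $\zeta$ excludes only points with $w-1=O(l^{-2/3})$. The theorem also identifies the exponential term, with its constant.

\subsection*{The zeros}
The domain $\Omega$ cannot be enlarged. Let
\[
\Omega_0=\Bigl\{w\in\C\setminus\pm[1,\infty):\Bigl|\frac{w\,e^{\sqrt{1-w^2}}}{1+\sqrt{1-w^2}}\Bigr|<1\Bigr\},\qquad
G=\C\setminus\overline{\Omega\cup(-\Omega)\cup\Omega_0}.
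\]
In Thm.~\ref{thm:zeros} we show that the zeros of $D_l(lw/2)$, each given the weight $l^{-2}$, have a limit distribution as $l\to\infty$. Its density vanishes outside $G$. In $G$ it is positive and is expressed by elliptic integrals. Every point of $\partial\Omega$ is a boundary point of $G$.

\subsection*{A Stirling series}
Let $T_0=1,T_1,T_2,\dots$ be the terms of the saddle point series that starts with \eqref{eq:S}; they are defined in \eqref{eq:T}. Put
\begin{equation}\label{eq:rho}
\rho=\min\Bigl(1,\;n^{-1/3}+\Bigl|1-\frac l{2\sqrt n}\Bigr|\Bigr).
\end{equation}
In Thm.~\ref{thm:stirling} we prove that, with absolute constants $C$ and $n_0$,
\begin{equation}\label{eq:series}
\Bigl|\frac{\prob(L_n\le l)}{S_{n,l}}-\sum_{j=0}^{J-1}T_j\Bigr|\le\rho\,J!\Bigl(\frac C{n\rho^2}\Bigr)^J\qquad(n\ge n_0,\ l\ge1,\ J\ge1).
\end{equation}
The case $J=1$ contains the conjectured bound $O(n^{-2/3})$. Letting $J$ grow with $n$ gives a relative error $O(e^{-cn\rho^2})$, where always $n\rho^2\ge n^{1/3}$.

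\subsection*{Earlier work}
For real $w>1$ the factor $(1-1/w)^{-1/8}$ is known from the formal large $l$ expansion \cite{Gold}, and Riemann--Hilbert asymptotics for real $z$ are found in \cite{BBD,BDJ}. The exponent $2\xi$ is the instanton action of the formal transseries in \cite{AD,Marino}. For complex $z$, Xia \cite[Lemma~2.2]{Xia} has recently estimated $D_l/D_{l-1}$ on small zero-free discs centered at real points just beyond $w=1$. Bessel determinants of fixed size are studied in \cite{PP}.

The study of the zeros of $D_l$ goes back to K\"olbig and R\"uhl \cite{KR}. Arguing from the instanton actions, Copetti, Grassi, Komargodski and Tizzano \cite[\S3.1]{CGKT} predicted that $\pm\Omega$ and $\Omega_0$ are the regions where the two real phases of the model persist. Numerical support is given in \cite{BRR}, and Holden \cite[\S4.1]{Holden} states the expectation that the zeros fill the remaining region. Thms.~\ref{thm:main} and~\ref{thm:zeros} and Lemma~\ref{lem:fredholm} confirm these predictions, of which we know no earlier proof.

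Our method is to work directly with the Painlev\'e equation satisfied by $a_l$. Two of the main ideas, truncated solutions and averaging over elliptic functions, are due to Boutroux \cite{Boutroux}.

\section{Uniform Asymptotics of the Generating Function}\label{sect:main}

Throughout, $r=z^2=l^2w^2/4$, so that $\theta=\frac12w\,d/dw$. In this section the implied constants are absolute unless $l$ is said to be fixed.

\subsection{Known representations}
We use the integral representation (see \cite[\S2.2]{B1})
\begin{equation}\label{eq:int}
D_l(z)=\frac1{(2\pi)^l\,l!}\int_{[-\pi,\pi]^l}e^{2z\sum_j\cos\phi_j}\prod_{i<j}4\sin^2\frac{\phi_i-\phi_j}2\,d\phi .
\end{equation}
By \cite{FH}, $e^{-r}f_l(r)$ is the probability that the hard-edge limit of the Laguerre unitary ensemble with parameter $l$ has no level in $[0,4r]$. In particular it decreases in $r>0$. By \cite{TW}, the function $v(x)=r-a_l(r)$ of $x=4r$ solves
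\[
(xv'')^2-(lv')^2+v'(v-xv')(4v'-1)=0 .
\]
In terms of $a=a_l$ and $b=b_l$, this equation and the Chazy equation obtained by differentiating it (see \cite[\S\S3.1--3.2]{B1}) read
\begin{subequations}\label{eq:painleve}
\begin{align}
\bigl((\theta-1)b\bigr)^2&=(r-b)\bigl(4b^2-(4a+l^2)b+l^2r\bigr),\\
(\theta-1)^2b&=-6b^2+(4a+4r+l^2)b-(2a+l^2)r.\label{eq:chazy}
\end{align}
\end{subequations}
Both are identities between meromorphic functions of $r\in\C$.

\subsection{A normal form}
Since $\xi'(w)=(1-1/w)^{1/2}$, the function $\xi$ is a Schwarz--Christoffel map. It takes the upper half-plane conformally onto
\[
\{\Im\xi>0\}\cup\{\Re\xi<0,\ \Im\xi>-\pi/2\}.
\]
So the set where $\Re\xi=0$ in that half-plane is a single arc, the upper boundary of $\Omega$. As $0<\arg\xi'<\frac12\arg(w-1)$ in the upper half-plane, $\Re w$ and $\Im w$ increase along this arc, and
\begin{equation}\label{eq:sector}
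\{|\arg(w-1)|<\pi/3\}\subset\Omega\subset\{\Re w>1\}.
\end{equation}
We have $\xi\sim\frac23(w-1)^{3/2}$ at $w=1$, and $\xi=w-\frac12-\frac12\log(4w)+O(w^{-1})$ at infinity. The inverse $w(\xi)$ is holomorphic for $|\arg\xi|<\pi$. Put $k=\theta\zeta=l\sqrt w\sqrt{w-1}$. For $|\arg\xi|\le7\pi/8$ it follows that
\begin{equation}\label{eq:sizes}
|w|\asymp1+|\xi|,\qquad|w-1|\asymp|\xi|^{2/3}(1+|\xi|)^{1/3},\qquad|k|\asymp\Bigl|\frac{w\zeta}{w-1}\Bigr|\gtrsim|\zeta|.
\end{equation}
For the rest of this section, $\partial$ and the prime denote $d/d\zeta$, and $|\arg\zeta|\le3\pi/4$. By \eqref{eq:sizes} and Cauchy's estimate, each differentiation of one of the explicit coefficients below gains a factor $|\zeta|^{-1}$ in its bound.

We have $\theta\log M_l=l^2(\frac w2-\frac14)$. Inserting $a=l^2(\frac w2-\frac14)+\alpha$ into \eqref{eq:chazy} gives
\begin{equation}\label{eq:alpha}
\theta(\theta-1)^2\alpha+6(\theta\alpha)^2-4\alpha\,\theta\alpha=k^2\theta\alpha-\tfrac12l^2w(w-2)\alpha-\tfrac1{16}l^2w .
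\end{equation}
The right side vanishes for $\alpha_1=-1/(16(w-1))=\theta\log(1-1/w)^{-1/8}$. We therefore write $\alpha=\alpha_1+y$, so that the function to be estimated is
\begin{equation}\label{eq:y}
y_D=\theta\log(D_l/\widehat M_l),\qquad\widehat M_l=M_l\,(1-1/w)^{-1/8}.
\end{equation}
Put
\[
p=\frac{5-2w}{4(w-1)k},\qquad q=\frac{w-2}{2(w-1)k},\qquad g=(1-1/w)^{-1/4},\qquad m=\frac{w^2}{w-1}.
\]
Then $p$, $q$, $1/k$ and $\alpha_1/k$ are $O(\zeta^{-1})$, while $g'/g=-(p+q)/2$ and $m'/m=q$. From $\theta=k\partial$ and $p=(3k'-2)/k$ we get
\begin{align*}
k^{-3}\theta(\theta-1)^2&=\partial^3+p\,\partial^2+O(\zeta^{-2})\partial,\\
\mathcal L:=g(\partial^2-1)g^{-1}(\partial-q)&=\partial^3+p\,\partial^2-\partial+q+O(\zeta^{-2})\partial+O(\zeta^{-3}).
\end{align*}
Hence, after division by $k^3$, equation \eqref{eq:alpha} becomes
\begin{equation}\label{eq:normal}
\mathcal Ly=\mathcal N(y):=h_0+h_1y+h_2y'-6k^{-1}y'^2+4k^{-2}yy',
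\end{equation}
with holomorphic coefficients that satisfy
\[
h_0=O(\mu/|\zeta|),\qquad h_1=O(\zeta^{-3}),\qquad h_2=O(\zeta^{-2}),\qquad\mu:=|w-1|^{-1}|\zeta|^{-2}.
\]
Note that $\mu/|k|\asymp|w|^{-1}|\zeta|^{-3}$.

\subsection{A family of decaying solutions}
An integral $\int_\zeta^\infty$ is always taken along the horizontal ray to the right of $\zeta$.

\begin{lemma}\label{lem:alg}
There is $K_0\ge1$ such that, for all $l$, equation \eqref{eq:normal} has a holomorphic solution $y_0$ in $\Pi=\{\Re(e^{-\pi i/4}\zeta)>K_0\}$ with $|y_0|+|\zeta y_0'|=O(\mu)$.
\end{lemma}

\begin{proof}
We use the norm $\|y\|=\sup_\Pi(|y|+|\zeta y'|)/\mu$ on holomorphic functions. For holomorphic $F$ with $|F|\le\mu/|\zeta|$ put
\[
V=-\frac g2\Bigl(\int_\zeta^\infty e^{\zeta-t}\frac Fg\,dt+\int_{\zeta+\infty e^{2\pi i/3}}^\zeta e^{t-\zeta}\frac Fg\,dt\Bigr),\qquad\mathcal SF=-m\int_\zeta^\infty\frac Vm\,dt .
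\]
Then $(\partial-q)\mathcal SF=V$ and $\mathcal L\mathcal SF=F$. Both rays lie in $\Pi$, and on them $|t|\asymp|\zeta|+|t-\zeta|$. By \eqref{eq:sizes}, all weights change along the rays by at most a fixed power of $1+|t-\zeta|$, whereas the kernels are bounded by $e^{-|t-\zeta|/2}$. Thus $V=O(\mu/|\zeta|)$ and $V/m=O(w^{-2}\zeta^{-3})$. As $|w(t)|\gtrsim|w(\zeta)|$, we get $\mathcal SF=O(\mu)$ and $\|\mathcal SF\|=O(1)$, independently of $K_0$.

So $\|\mathcal Sh_0\|\le C_0$ for an absolute constant $C_0$. On the ball of radius $2C_0$ we have
\[
|\mathcal N(y)-\mathcal N(\tilde y)|\lesssim|\zeta|^{-2}\,\|y-\tilde y\|\,\mu/|\zeta|.
\]
For large $K_0$ the map $\mathcal S\mathcal N$ is therefore a contraction of this ball into itself.
\end{proof}

Next we add an exponential term. Let $\Sigma_L=\{\Re\zeta\ge0,\ \Im\zeta\ge0,\ |\zeta|\ge L\}$, and for $\gamma\in\C$ put
\begin{equation}\label{eq:Eg}
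E_\gamma=\frac{\gamma\,g\,e^{-\zeta}}k=\frac{\gamma\,e^{-\zeta}}{l\,w^{1/4}(w-1)^{3/4}},\qquad|E_\gamma|\asymp\frac{|\gamma|\,e^{-\Re\zeta}}{|lw\zeta|^{1/2}}.
\end{equation}

\begin{lemma}\label{lem:exp}
There are absolute constants $L_0\ge2K_0$ and $\varepsilon_0>0$ with the following property. If $L\ge L_0$ and $|E_\gamma|\le\varepsilon_0$ on $\Sigma_L$, then \eqref{eq:normal} has a solution $y_\gamma$ on $\Sigma_L$, continuous there and holomorphic in the interior, with
\[
y_\gamma=y_0-kE_\gamma\bigl(1+O(|\zeta|^{-1}+|E_\gamma|)\bigr),\qquad y_\gamma'=y_0'+O(kE_\gamma).
\]
\end{lemma}

\begin{proof}
We may assume $\gamma\ne0$. The difference $\delta=y-y_0$ has to solve $\mathcal L\delta=F$, where
\[
F=\mathcal N(y_0+\delta)-\mathcal N(y_0)=O(\zeta^{-3})\delta+O(\zeta^{-2})\delta'-6k^{-1}\delta'^2+4k^{-2}\delta\delta'.
\]
It suffices to find a fixed point of the map
\[
\delta\mapsto-m\int_\zeta^\infty\frac Vm\,dt,\qquad V=g\Bigl(\gamma e^{-\zeta}+\int_\zeta^\infty\sinh(t-\zeta)\frac Fg\,dt\Bigr).
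\]
Take the ball of radius $3$ for the norm $\sup(|\delta|+|\delta'|)/|kE_\gamma|$. In it, $|F/g|\lesssim|\gamma e^{-t}|(|t|^{-2}+|E_\gamma(t)|)$. By \eqref{eq:Eg}, $|E_\gamma(\zeta+u)|\lesssim|E_\gamma(\zeta)|e^{-u}$ for $u\ge0$. Hence
\[
V=kE_\gamma\bigl(1+O(|\zeta|^{-1}+|E_\gamma|)\bigr).
\]
Between $\zeta$ and $\zeta+u$ the quotient $g/m$ changes by a factor $\exp(O(u/|\zeta|))$. So the image of $\delta$ and its derivative are $-kE_\gamma$ and $kE_\gamma$, with relative errors of the same form. Applied to differences, these estimates give the Lipschitz constant $O(L_0^{-1}+\varepsilon_0)$. For suitable $L_0$ and $\varepsilon_0$ the map is thus a contraction of the ball into itself.
\end{proof}

\subsection{Identification of the solution}
We will see that $y_D=y_\gamma$ for some $\gamma$ depending on $l$. Uniformity in $l$ then amounts to a bound on $\gamma$, and $\gamma$ can be computed with $l$ held fixed.

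\begin{lemma}\label{lem:saddles}
Let $l$ be fixed. There is a constant $c_0$ such that, as $\zeta\to i\infty$ along the imaginary axis,
\[
\frac{D_l(z)}{M_l(z)}=1+\frac{c_0}z+\frac{i\,(8z)^{l-1}e^{-4z}}{(l-1)!}+o(z^{-1}).
\]
\end{lemma}

\begin{proof}
We have
\begin{equation}\label{eq:ezeta}
e^{-\zeta}=e^l(8z/l)^le^{-4z}\bigl(1+O(z^{-1})\bigr),
\end{equation}
so $|e^{-4z}|\asymp|z|^{-l}$ and $\arg z\to\pi/2$. The integrand in \eqref{eq:int} is entire and $2\pi$-periodic in each variable. We replace each interval of integration by the two paths of steepest descent
\[
\phi=2\arcsin\frac t{2\sqrt z},\qquad\phi=\pi+2\arcsin\frac{it}{2\sqrt z}\qquad(t\in\R),
\]
on which $2z\cos\phi=\pm2z-t^2$. Together they lead from $\arg z-\pi+i\infty$ via $\pi-\arg z-i\infty$ to $\arg z+\pi+i\infty$.

Let $Z_j$ collect the terms with $j$ variables on the second path. Apart from explicit factors independent of $t$, its integrand is the product of $e^{-\sum t_i^2}$, the squared Vandermonde determinants of the two groups of variables, and a function of $t/\sqrt z$. That function is even, holomorphic near the origin with value $1$ there, and of polynomial growth along the paths. Taylor's formula and the Gaussian integral that leads to \eqref{eq:B} give
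\[
Z_j=4^{j(l-j)}M_{l-j}(z)\,M_j(e^{-\pi i}z)\bigl(1+c_j/z+o(z^{-1})\bigr),\qquad M_0:=1 .
\]
Thus $|Z_j/M_l|\asymp|z|^{j(l-j)}|e^{-4jz}|\asymp|z|^{-j^2}$. The terms $j=0$ and $j=1$ yield the assertion.
\end{proof}

\begin{theorem}\label{thm:main}
There is an absolute constant $K$ such that, for all $l\ge1$ and all $w=2z/l\in\overline\Omega$ with $\Im w\ge0$ and $|\zeta|\ge K$,
\[
D_l(z)=M_l(z)\Bigl(1-\frac l{2z}\Bigr)^{-1/8}\Bigl(1+E+O\Bigl(\frac1{|w||\zeta|^2}+\frac{|E|}{|\zeta|}+|E|^2\Bigr)\Bigr),
\]
where
\[
E=\frac i4\cdot\frac{l^le^{-l}}{l!}\cdot\frac{e^{-\zeta}}{w^{1/4}(w-1)^{3/4}},\qquad|E|\asymp\frac{e^{-\Re\zeta}}{|w\zeta|^{1/2}}.
\]
The implied constants are absolute, and $D_l(z)\ne0$ in this range. The case $\Im w\le0$ follows by complex conjugation.
\end{theorem}

\begin{proof}
First let $l$ be fixed. Call a solution of \eqref{eq:normal} on a real half-line \emph{small} if $y,y'=O(\zeta^{-1})$ as $\zeta\to+\infty$. By \eqref{eq:B} and Cauchy's estimate, $y_D$ is small. For every $\gamma$, Lemma~\ref{lem:exp} applies once $L$ is large enough, and $y_\gamma$ is small too. The difference of two small solutions satisfies a linear equation
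\[
\delta'''+p\delta''-\delta'+q\delta=O(\zeta^{-2})\delta'+O(\zeta^{-2})\delta .
\]
Here $p,q\to0$, their derivatives are integrable, and the roots of $\lambda^3+p\lambda^2-\lambda+q$ are $\pm1-(p+q)/2$ and $q$, up to $O(\zeta^{-2})$. Levinson's theorem \cite[Ch.~3, Thm.~8.1]{CL} gives a fundamental system asymptotic to $ge^\zeta$, $m$ and $ge^{-\zeta}$. Since $m\to\infty$ and $\delta\to0$, the difference $\delta$ is a multiple of the third solution.

Applied to $y_D-y_0$, this gives $y_D-y_0=-(\gamma+o(1))ge^{-\zeta}$ for some $\gamma$. Applied to $y_D-y_\gamma=o(ge^{-\zeta})$, it gives $y_D=y_\gamma$ on a half-line. By analytic continuation, $y_D=y_\gamma$ on every $\Sigma_L$ to which Lemma~\ref{lem:exp} applies. So $y_D$ has no poles and $D_l$ has no zeros there. By \eqref{eq:B}, $D_l/\widehat M_l\to1$ along horizontal rays. Integrating \eqref{eq:y} we obtain on $\Sigma_L$, with absolute implied constants,
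\begin{equation}\label{eq:logD}
\log\frac{D_l}{\widehat M_l}=-\int_\zeta^\infty\frac{y_\gamma}k\,dt=O\bigl(|w|^{-1}|\zeta|^{-2}\bigr)+E_\gamma\bigl(1+O(|\zeta|^{-1}+|E_\gamma|)\bigr).
\end{equation}

Now let $\zeta\to i\infty$ along the imaginary axis, with $l$ still fixed. By \eqref{eq:ezeta} and \eqref{eq:logD},
\[
\frac{D_l(z)}{M_l(z)}=1+\frac l{16z}+4\gamma\,e^ll^{-l}(8z)^{l-1}e^{-4z}+O(z^{-2}).
\]
Subtract the expansion of Lemma~\ref{lem:saddles} and multiply by $z$. The result is a linear combination of $1$ and $e^{-\zeta}$ that tends to zero, so both of its coefficients vanish. Therefore
\[
\gamma=\frac{i\,l^le^{-l}}{4\,(l-1)!},\qquad E_\gamma=E.
\]
Since $|\gamma|\asymp\sqrt l$, \eqref{eq:Eg} shows that Lemma~\ref{lem:exp} applies with $L=K$ independent of $l$. Exponentiating \eqref{eq:logD} finishes the proof.
\end{proof}

\begin{remark}
In the sector $|\arg z|\le\frac\pi2-\delta$ the theorem gives $D_l=\widehat M_l\,(1+O_\delta(l|z|^{-3}))$ for all $l$ and $|z|\ge C_\delta l$. This sharpens \eqref{eq:B} even for fixed $l$. If $\zeta\to\infty$ with $w\in\overline\Omega$, then $D_l\sim M_l$ holds exactly when $l=o(|z|)$.
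\end{remark}

\section{The Zeros of the Generating Function}\label{sect:zeros}

\subsection{Kapteyn's domain}
The set $\Omega_0$ is the eye-shaped domain known from Kapteyn's inequality for Bessel functions. In the upper half-plane, the modulus in its definition equals $1$ exactly on an arc from $-1$ to $1$ inside the unit disc; see \cite[\S8.7]{Watson} and \cite[\S10.20(ii)]{DLMF}. By \eqref{eq:sector}, this arc and the upper boundaries of $\pm\Omega$ form a Jordan curve through $\infty$. Hence $G_+=G\cap\{\Im w>0\}$ is connected, and $G=G_+\cup(-G_+)$.

\begin{lemma}\label{lem:fredholm}
Let $h>0$ and $X=(|w|^2\sinh^2h+(\Im w)^2)^{1/2}$. Then
\[
\bigl|e^{-z^2}D_l(z)-1\bigr|\le\exp\bigl(h^{-1}e^{-2lh}I_0(2lX)\bigr)-1 .
\]
In particular, $e^{-z^2}D_l(z)\to1$ as $l\to\infty$, locally uniformly for $w\in\Omega_0$.
\end{lemma}

\begin{proof}
The Borodin--Okounkov formula \cite{BO} gives $e^{-z^2}D_l(z)=\det(I-H^2)$ with the Hankel matrix $H=(J_{l+i+j+1}(2z))_{i,j\ge0}$. So the left side is at most $\exp(\|H\|_2^2)-1$, in terms of the Hilbert--Schmidt norm. Note that $X$ is the amplitude of the sinusoid $\phi\mapsto\Re(w\sinh(h+i\phi))$. Parseval's identity for $e^{2z\sinh(h+i\phi)}$ gives
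\[
\|H\|_2^2=\sum_{j\ge1}j\,|J_{l+j}(2z)|^2\le\frac{e^{-2lh}}h\sum_{j\in\Z}|J_j(2z)|^2e^{2jh}=\frac{e^{-2lh}}hI_0(2lX).
\]
For the last claim it suffices to find, for each $w\in\Omega_0$, some $h$ with $X<h$. This is trivial for $w=0$. Otherwise put $\chi=\log((1+\sqrt{1-w^2})/w)$ and $h=\Re\chi>0$. Since $w\cosh\chi=1$, the sinusoid is stationary at $\phi=\Im\chi$. Hence $X=\Re\sqrt{1-w^2}$, and $X<h$ is the inequality defining $\Omega_0$.
\end{proof}

\subsection{Compactness and averaging}
Put $s=2\log w$ and $R=w^2/4=e^s/4$. The functions $A_l(s)=l^{-2}a_l(l^2R)$ and $B_l=\partial_sA_l$ are meromorphic and $2\pi i$-periodic. With
\begin{equation}\label{eq:P}
P(B)=P(B;A,R)=(R-B)P_2(B),\qquad P_2(B)=4B^2-(4A+1)B+R,
\end{equation}
the equations \eqref{eq:painleve} become
\begin{equation}\label{eq:scaled}
l^{-2}\bigl((\partial_s-1)B_l\bigr)^2=P(B_l;A_l,R),\qquad l^{-2}(\partial_s-1)^2B_l=\tfrac12\partial_BP(B_l;A_l,R).
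\end{equation}

\begin{lemma}\label{lem:rescale}
Let $l\to\infty$ along a sequence. Let $s_l$ be bounded and let $\lambda_l\ge1$ satisfy $A_l(s_l),B_l(s_l)=O(\lambda_l)$. Put $\epsilon_l=1/(l\sqrt{\lambda_l})$. Along a subsequence, $\lambda_l^{-3}P(\lambda_lB;A_l(s_l),R(s_l))$ tends to a cubic $\tilde P(B)$, and there is a meromorphic function $\tilde B$ on $\C$, finite at $0$, with
\begin{equation}\label{eq:frozen}
(\tilde B')^2=\tilde P(\tilde B),\qquad\tilde B''=\tfrac12\tilde P'(\tilde B),
\end{equation}
such that, locally uniformly away from its poles,
\[
\frac{B_l(s_l+\epsilon_l\tau)}{\lambda_l}\to\tilde B(\tau),\qquad\frac{A_l(s_l+\epsilon_l\tau)-A_l(s_l)}{\epsilon_l\lambda_l}\to\int_0^\tau\tilde B .
\]
If $A_l,B_l=O(\lambda_l)$ also at points $s_l+\epsilon_l\tau_l$ with $\tau_l\to\tau$, then $\tau$ is not a pole of $\tilde B$.
\end{lemma}

\begin{proof}
Drop the index of $\lambda_l$ and $\epsilon_l$. As functions of $\tau$, $A=A_l/\lambda$ and $B=B_l/\lambda$ satisfy
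\[
\partial_\tau A=\epsilon B,\qquad(\partial_\tau-\epsilon)^2B=-6B^2+\Bigl(4A+\frac{4R+1}\lambda\Bigr)B-\Bigl(\frac{2A}\lambda+\frac1{\lambda^2}\Bigr)R,
\]
where $R=R(s_l)e^{\epsilon\tau}$. By the first equation of \eqref{eq:scaled}, $\partial_\tau B(0)$ is bounded as well. So the initial values and parameters converge along a subsequence, and $\epsilon\to0$. The solution of the limit problem satisfies \eqref{eq:frozen}. As $\tilde P$ has leading coefficient $-4$, this solution is $c-\wp(\tau-\tau_0)$, or a trigonometric, rational or constant degeneration of it. Continuous dependence on the data, along paths avoiding its poles, gives the convergence. For the last claim, apply what we have just proved at the points $s_l+\epsilon_l\tau_l$.
\end{proof}

Suppose $P$ has simple roots. For a cycle $\gamma$ on the elliptic curve $Y^2=P(B)$ put
\[
\omega_\gamma=\oint_\gamma\frac{dB}Y,\qquad\eta_\gamma=\oint_\gamma\frac{B\,dB}Y .
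\]
Let $\eta:\C\to\C$ be the $\R$-linear map with $\eta(\omega_\gamma)=\eta_\gamma$ for all $\gamma$. Legendre's relation gives
\begin{equation}\label{eq:legendre}
\eta_\gamma\omega_{\gamma'}-\eta_{\gamma'}\omega_\gamma\in2\pi i\Z,\qquad\eta(\tau)=\text{const}\cdot\tau+\frac\pi{\mathcal V}\,\bar\tau,\qquad\mathcal V=2\iint_\C\frac{d^2B}{|P(B)|},
\end{equation}
where $\mathcal V$ is the area of a period cell and $d^2B$ is Lebesgue measure.

\begin{lemma}\label{lem:average}
Every sequence $l\to\infty$ has a subsequence along which $A_l$ converges locally in measure on $\C$ to a locally Lipschitz function $A$. Let $U$ be the open set of those $s$ for which $P(\,\cdot\,;A(s),R)$ has simple roots, and let $\eta_s$ be the associated map. Then $A$ is $C^1$ in $U$, with $dA=\eta_s(ds)$.
\end{lemma}

\begin{proof}
By a diagonal argument it suffices to work on a closed disc $\mathcal K$ centered at $s=1$. Let $\mathcal K'$ be the concentric disc of twice the radius. Constants may depend on $\mathcal K$.

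\emph{Step 1: a net on which $A_l$ and $B_l$ are bounded.} Put $\lambda(s)=1+|A_l(s)|$ and $\epsilon(s)=1/(l\sqrt{\lambda(s)})$. With $s_l\in\mathcal K'$ and $\lambda_l=\lambda(s_l)$, the cubics $\tilde P$ of Lemma~\ref{lem:rescale} have uniformly bounded coefficients. There is $M_0$ such that every corresponding solution of \eqref{eq:frozen} takes a value of modulus less than $M_0$ in every open disc of radius $1$. Indeed, otherwise $u=1/\tilde B$ is holomorphic in the disc, with $|u|\le1/M_0$ and $u''=-2+O(u)$. For large $M_0$ this contradicts Cauchy's estimate.

Call $s$ \emph{regular} if it is not a pole and $|B_l(s)|\le M_0\lambda(s)$. By Thm.~\ref{thm:main}, $A_l(1)$ and $B_l(1)$ are bounded, so we may assume that $s=1$ is regular. We claim that there is $C$ such that, for large $l$, every regular $s\in\mathcal K'$ and every $\nu\in\C$ with $|\nu|=1$, there is a regular point
\[
s'=s+\epsilon(s)\tau\quad\text{with}\quad|\tau-3\nu|<1,\qquad|A_l(s')-A_l(s)|\le C\epsilon(s)\lambda(s).
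\]
Otherwise take counterexamples with $l\to\infty$, $C\to\infty$ and $\nu\to\nu_\infty$. Apply Lemma~\ref{lem:rescale}, and choose $\tau$ with $|\tau-3\nu_\infty|<1$ and $|\tilde B(\tau)|<M_0$. The increment of $A_l$ is then $O(\epsilon\lambda)$. So $\lambda(s')/\lambda(s)\to1$ and $s'$ is eventually regular, a contradiction.

Given $t\in\mathcal K$, start at $s=1$ and take such steps towards $t$ as long as $|s-t|\ge4\epsilon(s)$. Each step reduces the distance by at least $2\epsilon$ and multiplies $\lambda$ by at most $1+C\epsilon$. Hence the walk stays in $\mathcal K'$, the sum of the $\epsilon$ is at most $|t-1|/2$, and $\lambda$ stays bounded. The walk therefore ends at a point $\hat s_l(t)$ within $4/l$ of $t$, at which $|A_l|,|B_l|\le M$. Here $M$ is independent of $l$ and $t$.

\emph{Step 2: the limit.} Put $\hat A_l(t)=A_l(\hat s_l(t))$. From now on we use Lemma~\ref{lem:rescale} with $\lambda_l=1$ at points $\hat s_l(t_l)$. Since $t_l\in\mathcal K$ is arbitrary, the conclusions are uniform. The lemma gives $\hat A_l(t)-\hat A_l(t')=O(1/l)$ for $|t-t'|\le1/l$, and hence
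\[
|\hat A_l(t)-\hat A_l(t')|\lesssim|t-t'|+1/l\qquad(t,t'\in\mathcal K).
\]
By the Arzel\`a--Ascoli argument, a subsequence of $\hat A_l$ converges uniformly to a Lipschitz function $A$. The lemma also shows, for each $\varepsilon>0$, that the proportion of the disc $|s-t|\le1/l$ on which $|A_l(s)-\hat A_l(t)|>\varepsilon$ tends to zero. So $A_l\to A$ in measure.

\emph{Step 3: the differential equation.} Fix $\tau\in\C$ and let $t_l\to t\in U$, with $t$ interior to $\mathcal K$. The functions $\tilde B$ that arise are now elliptic, with periods $\omega_\gamma$. Every limit point of
\[
l\bigl(\hat A_l(t_l+\tau/l)-\hat A_l(t_l)\bigr)
\]
has the form $\int_0^{\tau'}\tilde B$, where $|\tau'-\tau|\le8$ and $|\tilde B(0)|,|\tilde B(\tau')|\le M$. A primitive of $\tilde B$ differs from $\eta_t$ by a doubly periodic function, which is bounded where $|\tilde B|\le M$. So the limit point is $\eta_t(\tau)+O(1)$, with a bound independent of $\tau$ and locally uniform in $t\in U$. Summing such increments along a segment $[t_0,t_1]\subset U$ in the direction of $\tau$ gives
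\[
A(t_1)-A(t_0)=\int_{t_0}^{t_1}\eta_t(dt)+O(1/|\tau|).
\]
Now let $|\tau|\to\infty$.
\end{proof}

\subsection{The Boutroux condition}
Let $R\ne0$ and let $P$ have simple roots. On the curve $Y^2=P(B)$ consider
\begin{equation}\label{eq:beta}
\beta=\frac{Y\,dB}{B(R-B)},\qquad W_\gamma=\oint_\gamma\beta .
\end{equation}
The poles of $\beta$ lie over $B=0$, with residues $\pm1$, and at infinity, with residue $0$. So $\Re W_\gamma$ depends only on the homology class of $\gamma$ on the compact curve. The \emph{Boutroux condition} is that $\Re W_\gamma=0$ for all $\gamma$.

\begin{lemma}\label{lem:conserve}
For $A$ and $U$ as in Lemma~\ref{lem:average}, each $\Re W_\gamma$ is locally constant in $U$.
\end{lemma}

\begin{proof}
Direct differentiation gives
\[
\partial_A\beta=-\frac{2\,dB}Y,\qquad R\,\partial_R\beta=\frac{2R(A-B)\,dB}{(R-B)Y}=\frac{2B\,dB}Y-d\Bigl(\frac Y{R-B}\Bigr).
\]
Hence $dW_\gamma=2\eta_\gamma\,ds-2\omega_\gamma\,\eta_s(ds)$. By \eqref{eq:legendre} this is purely imaginary for $ds=\omega_{\gamma'}$, and the periods span $\C$ over $\R$.
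\end{proof}

\begin{lemma}\label{lem:unique}
For given $R\ne0$ there is at most one $A$ such that $P$ has simple roots and the Boutroux condition holds.
\end{lemma}

\begin{proof}
Let $A$ be such a value and write $\beta^2=Q_A(B)\,dB^2$. The function $\Phi=\Re\int\beta$ is single-valued on the curve, with logarithmic singularities over $B=0$. The integral
\begin{equation}\label{eq:pairing}
\iint_{|B|\le\varrho}\frac{\overline{Q_A}}{|Q_A|}\,\frac{d^2B}{B(R-B)}
\end{equation}
is a fixed multiple of $\iint\bar\beta\wedge dB/Y=2\iint d\Phi\wedge dB/Y$, taken over the part of the curve above the disc. By Stokes' theorem the latter equals $2\oint\Phi\,dB/Y$ over the boundary. In a local coordinate at infinity with $B=-t^{-2}$ we have $dB/Y=(1+O(t^2))\,dt$ and $\Phi=\Re(4/t)+O(1)$. So \eqref{eq:pairing} has a limit as $\varrho\to\infty$ that does not depend on $A$.

Let $A'$ be a second such value. Since $Q_{A'}-Q_A=-4(A'-A)/(B(R-B))$, we conclude that
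\[
\iint_\C\Re\Bigl[\Bigl(\frac{\overline{Q_{A'}}}{|Q_{A'}|}-\frac{\overline{Q_A}}{|Q_A|}\Bigr)(Q_{A'}-Q_A)\Bigr]d^2B=0 .
\]
The integrand is nonnegative and vanishes only where $Q_{A'}/Q_A>0$. This rational function is therefore constant. Its value at infinity is $1$, so $A'=A$.
\end{proof}

\subsection{The limit distribution}
It remains to find the constants in Lemma~\ref{lem:conserve}. They are forced to vanish because the curve degenerates in different ways on $\Omega$ and on $\Omega_0$.

\begin{theorem}\label{thm:zeros}
For each $w\in G$ there is exactly one $A(w)\in\C$ such that $P(B;A(w),w^2/4)$ has simple roots and all periods of \eqref{eq:beta} are purely imaginary. As $l\to\infty$, with zeros counted by multiplicity and in the sense of vague convergence on $\C$,
\[
\frac1{l^2}\sum_{w:\,D_l(lw/2)=0}\delta_w\;\longrightarrow\;\mathbf 1_G(w)\,\frac2{|w|^2}\Bigl(\iint_\C\frac{d^2B}{|P(B;A(w),w^2/4)|}\Bigr)^{-1}d^2w .
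\]
The density is continuous and positive in $G$. In particular, every neighborhood of a point of $\partial\Omega$ contains at least a positive multiple of $l^2$ zeros for large $l$. So $\Omega$ is the largest domain containing $(1,\infty)$ whose compact subsets are eventually free of zeros.
\end{theorem}

\begin{proof}
Let $A$ be a limit as in Lemma~\ref{lem:average}, regarded as an even function of $w\ne0$. By Thm.~\ref{thm:main}, Lemma~\ref{lem:fredholm} and continuity,
\begin{equation}\label{eq:phases}
A=\pm\frac w2-\frac14\quad\text{on }\pm\overline\Omega,\qquad A=R\quad\text{on }\overline{\Omega_0}.
\end{equation}
We work in the open upper half of the $w$-plane. There $P$ has a multiple root in just two cases:
\begin{enumerate}
\item[(I)] $A=\pm\frac w2-\frac14$, where the two roots of $P_2$ meet at $\pm w/4$;
\item[(II)] $A=R$, where one root of $P_2$ meets $R$ and the other is $1/4$.
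\end{enumerate}
The cases exclude each other since $w\ne\pm1$. By \eqref{eq:phases}, the part of $U$ in this half-plane lies in $G_+$.

Follow a segment from a point of $\Omega$ to a point of $\Omega_0$. Let $w_2$ be its first point of type (II), and $w_1$ the last point of type (I) before $w_2$. The open segment between them lies in a component $U_0$ of $U$. Near $w_j$, let $\gamma_j$ be the cycle around the two colliding roots, and continue it along the segment. We have $W_{\gamma_j}\to0$ at $w_j$. By Lemma~\ref{lem:conserve}, $\Re W_{\gamma_1}=\Re W_{\gamma_2}=0$ on the whole open segment.

The three nonzero homology classes modulo $2$ correspond to the three pairs of roots of $P$, and this correspondence is preserved under deformation. The pair of $\gamma_2$ contains the root $R$, and the pair of $\gamma_1$ does not. So $\gamma_1$ and $\gamma_2$ have odd intersection number and span the real homology. Thus the Boutroux condition holds on the segment, and by Lemma~\ref{lem:conserve} throughout $U_0$.

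Let $w$ be a boundary point of $U_0$ in the upper half-plane. It is of type (I) or (II). In $U_0$, the integral of $\beta$ from $R$ to a root of $P_2$ is half a period, hence imaginary. By dominated convergence the same holds at $w$. In the two cases this gives the integrals
\[
\int_{\pm w/4}^R\frac{2(B\mp w/4)}{B\sqrt{R-B}}\,dB=2\xi(\pm w),\qquad
\int_R^{1/4}\frac{\sqrt{1-4B}}B\,dB=-2\log\frac{w\,e^{\sqrt{1-w^2}}}{1+\sqrt{1-w^2}},
\]
up to sign and multiples of $\pi i$. Hence $w$ lies on the boundary of $\pm\Omega$ or of $\Omega_0$, and not in $G_+$. Since $G_+$ is connected, $U_0=G_+$.

This proves the existence of $A(w)$, and Lemma~\ref{lem:unique} gives its uniqueness. So the limit $A$ does not depend on the subsequence, and the full sequence $A_l$ converges to it locally in measure.

Finally, the subharmonic functions $u_l=l^{-2}\log|D_l(lw/2)|$ satisfy $u_l\le|w|^2/4$ and $u_l(0)=0$. Hence they and their gradients are relatively compact in $L^1_{\rm loc}$ \cite[Thms.~3.2.12--13]{Hormander}. As $A_l=2\partial_su_l$, we get $A_l\to A$ in $L^1_{\rm loc}$ of the $s$-plane. The normalized counting measure of the zeros in that plane is $\pi^{-1}\bar\partial_sA_l$, so it tends to $\pi^{-1}\bar\partial_sA$. This limit is absolutely continuous because $A$ is locally Lipschitz. Its density is zero almost everywhere outside $G$ by \eqref{eq:phases}, and it is $1/\mathcal V$ in $G$ by Lemma~\ref{lem:average} and \eqref{eq:legendre}. It remains to note that $d^2s=4|w|^{-2}d^2w$, and that a neighborhood of $w=0$ is eventually free of zeros by Lemma~\ref{lem:fredholm}.
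\end{proof}

\begin{remark}
Lattices of poles governed by a Boutroux condition were obtained by Riemann--Hilbert methods for the rational solutions of Painlev\'e~III in \cite{BM}. For existence and uniqueness results on Boutroux curves see \cite{Bertola}. The proof of Lemma~\ref{lem:unique} follows the idea of the minimal norm property of quadratic differentials \cite{Strebel}.
\end{remark}

\section{A Uniform Stirling Series}\label{sect:stirling}

In this section $r=r_{l,n}$, $b=b_l(r)$, and $\rho$ is given by \eqref{eq:rho}. All constants are absolute. Put $\psi(u)=\log f_l(re^u)$ and $\kappa_m=\psi^{(m)}(0)$, so that $\kappa_1=n$ and $\kappa_2=b$. The terms of the classical saddle point series are
\begin{equation}\label{eq:T}
T_j=\frac{(-1)^j(2j-1)!!}{b^j}\,[u^{2j}]\Bigl(1+\sum_{m\ge3}\frac{2\kappa_m}{m!\,b}u^{m-2}\Bigr)^{-j-1/2}.
\end{equation}
For instance, $T_0=1$ and $T_1=\kappa_4/(8b^2)-5\kappa_3^2/(24b^3)$. By \eqref{eq:chazy} and its derivatives, every $\kappa_m$ is a polynomial in $l,r,n,b,\kappa_3$. So $\kappa_3$ is the only value that the series needs beyond those used in \eqref{eq:S}.

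\subsection{Zero-free discs at the saddle point}

\begin{lemma}\label{lem:disc}
There are $c,n_0>0$ such that, for $n\ge n_0$ and all $l$, the function $\psi$ is holomorphic in $|u|\le c\rho$ and satisfies $\psi'''=O(n)$ there. Moreover $b\asymp n$.
\end{lemma}

\begin{proof}
Since $e^{-r}f_l(r)$ decreases, $r\ge n$. Put $w=2\sqrt r/l$, $\tilde w=we^{u/2}$ and $\sigma=\min(1,|w-1|+l^{-2/3})$. We fix a large constant $K_1$, and then choose $c$ small and $n_0$ large. We claim that, for $|u|\le c\sigma$, the function $\psi$ is holomorphic and
\begin{equation}\label{eq:psi}
\psi(u)=\psi_0(u)+\text{const}+O(1),\qquad
\psi_0(u)=\begin{cases}l^2(we^{u/2}-u/4),&w-1\ge K_1l^{-2/3},\\ re^u,&\text{otherwise}.\end{cases}
\end{equation}

Suppose $w-1\ge K_1l^{-2/3}$. Then $|\tilde w-w|\le(w-1)/2$. So $\tilde w\in\Omega$ by \eqref{eq:sector}, and $l|\xi(\tilde w)|\gtrsim K_1$. Also $\log(1-1/\tilde w)$ varies by $O(1)$ on the disc. Thm.~\ref{thm:main} gives the claim.

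Suppose $d=1-w\ge K_1l^{-2/3}$. Then $|\tilde w|\le1-d/2$ and $|\Im\tilde w|\le d/20$. Apply Lemma~\ref{lem:fredholm} at $\tilde w$ with $h=\sqrt d/2$. As $\sinh h\le h(1+d/20)$, we get $X\le h$. Because $I_0(x)\lesssim e^x/\sqrt x$, the function $F(u)=e^{-re^u}f_l(re^u)$ is $1+O((lh^3)^{-1/2})=1+O(K_1^{-3/4})$. The claim follows.

Suppose $|w-1|<K_1l^{-2/3}$. Then $l$ is large. For $|u|\le\sigma$ and $h=l^{-1/3}$ we have $X=h+O(h^3)$, so Lemma~\ref{lem:fredholm} gives $F(u)=O(1)$. By monotonicity, $F(0)$ is at least the value of $e^{-z^2}D_l(z)$ at $2z/l=w_1:=1+K_1l^{-2/3}$. Recall that
\[
\log\bigl(0!\cdots(l-1)!\bigr)=\tfrac12l^2\log l-\tfrac34l^2+\tfrac l2\log2\pi-\tfrac1{12}\log l+O(1).
\]
By Thm.~\ref{thm:main}, the logarithm of that value is therefore
\[
l^2\bigl(w_1-\tfrac34-\tfrac12\log w_1-\tfrac14w_1^2\bigr)-\tfrac1{12}\log l-\tfrac18\log(1-1/w_1)+O(1)=O(1),
\]
since the first bracket is $O((w_1-1)^3)$. Thus $F(0)\gtrsim1$. By Schwarz's lemma, $|F(u)-F(0)|\le F(0)/2$ for $|u|\le c\sigma$. This completes the proof of \eqref{eq:psi}.

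Cauchy's estimate now gives $\psi^{(j)}=\psi_0^{(j)}+O(\sigma^{-j})$ for $j=1,2,3$ on a disc of half the radius. Put $\Lambda=l^2w$ in the first case and $\Lambda=r$ in the others. Then $\Lambda\ge\sqrt n$ and $\sigma^{-3}\lesssim\Lambda$. It follows that $n\asymp b\asymp\Lambda$ and $\psi'''=O(n)$.

It remains to see that $\rho\lesssim\sigma$. We have just shown $n^{-1/3}\lesssim\sigma$, and we may assume $\sigma<1/2$. Then $n\asymp l^2$, and $4n/l^2$ equals $2w-1$ or $w^2$ up to $O(l^{-2}\sigma^{-1})$. Hence $4n/l^2=1+O(\sigma)$, as required.
\end{proof}

\subsection{The remainder estimate}

\begin{theorem}\label{thm:stirling}
There are absolute constants $C,c,n_0>0$ such that, for all $n\ge n_0$, $l\ge1$ and $J\ge1$,
\[
\Bigl|\frac{\prob(L_n\le l)}{S_{n,l}}-\sum_{j=0}^{J-1}T_j\Bigr|\le\rho\,J!\Bigl(\frac C{n\rho^2}\Bigr)^J .
\]
For fixed $J$ the right side is $O_J(n^{-(J+1)/3})$, uniformly in $l$. For $J=\lfloor n\rho^2/C\rfloor$ it is $O(e^{-cn\rho^2})$.
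\end{theorem}

\begin{proof}
Put $N=n\rho^2\ge n^{1/3}$. By Lemma~\ref{lem:disc},
\[
\varphi(u):=\psi(u)-\psi(0)-nu=\tfrac12bu^2(1+O(u))
\]
on a disc of radius proportional to $\rho$. Define $v=u+O(u^2)$ by $\varphi=bv^2/2$. For a small constant $c_1$ and $t_0=c_1\rho$, the inverse function $u(v)$ is holomorphic in $|v|\le2t_0$, with $u'(v)=1+O(v)$. Hence
\begin{equation}\label{eq:dm}
u'(v)=1+\sum_{m\ge1}d_mv^m,\qquad|d_m|\lesssim\rho\,(2t_0)^{-m}.
\end{equation}
Lagrange inversion gives $d_m=[u^m](v/u)^{-m-1}$, so that $T_j=(-1)^j(2j-1)!!\,b^{-j}d_{2j}$.

By Cauchy's formula,
\[
\frac{\prob(L_n\le l)}{S_{n,l}}=\frac1i\sqrt{\frac b{2\pi}}\int_{-\pi i}^{\pi i}\frac{f_l(re^u)}{f_l(r)}e^{-nu}\,du .
\]
From \eqref{eq:int} we have $|D_l(z)|\le D_l(\Re z)$, a bound that is also used for coefficient extraction in \cite[\S2]{Xia}. For $u=i\phi$ with $t_0\le|\phi|\le\pi$, the modulus of the integrand is therefore at most $f_l(r\cos^2(t_0/2))/f_l(r)$. This is at most $e^{-c_2N}$, because $\psi'\ge n/2$ on $[2\log\cos(t_0/2),0]$ if $c_1$ is small.

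We deform the remaining part of the path into the curve $u(it)$, $|t|\le t_0$, together with the two segments joining $u(\pm it_0)$ to $\pm it_0$. On these segments $u=\pm it_0(1+O(t_0))$, so $\Re\varphi\le-bt_0^2/4$. After decreasing $c_2$, we obtain
\[
\frac{\prob(L_n\le l)}{S_{n,l}}=1+\sqrt{\frac b{2\pi}}\int_{-t_0}^{t_0}e^{-bt^2/2}\bigl(u'(it)-1\bigr)dt+O\bigl(\sqrt n\,e^{-c_2N}\bigr).
\]
By \eqref{eq:dm} we have, for all real $t$ and uniformly in $J$,
\[
\Bigl|\mathbf 1_{|t|\le t_0}\bigl(u'(it)-1\bigr)-\sum_{m=1}^{2J-1}d_m(it)^m\Bigr|\lesssim\rho\,(t/t_0)^{2J}.
\]
Integration against the Gaussian over $\R$ produces $T_1+\dots+T_{J-1}$, with an error $O(\rho\,(2J-1)!!\,(bt_0^2)^{-J})$. Here $bt_0^2\asymp N$ and $(2J-1)!!\le2^JJ!$. Finally, since $\rho\ge n^{-1/3}$ and $N\ge n^{1/3}$,
\[
\sqrt n\,e^{-c_2N}\lesssim\rho\,e^{-c_2N/2}\le\rho\,J!\Bigl(\frac2{c_2N}\Bigr)^J .
\]
This proves the inequality. The two consequences follow from $\rho\ge n^{-1/3}$ and from $J!\,J^{-J}\le\sqrt J\,e^{1-J}$.
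\end{proof}

\begin{remark}
For $l\to\infty$ with $n$ fixed, $f_l(r)\to e^r$ and $\sum_jT_j$ becomes the reciprocal of Stirling's series for $n!$, starting with $1-\frac1{12n}$. For $l$ near $2\sqrt n$, the large parameter in our bound drops from $n$ to $n^{1/3}$. This is where the region $G$ of the zeros touches the real axis. We have not proved a matching lower bound for the error of the best truncation.
\end{remark}

\end{document}
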